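\documentclass[a4paper,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,cite}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\Alph{subsection}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\dif}{\,\mathrm{d}}
\newcommand{\sy}[1]{[\![#1]\!]}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\hh}{\mathsf{h}}
\newcommand{\kk}{\mathsf{k}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\eps}{\varepsilon}

\title{\bf Singular Perturbation Limits of Finite-Level Quantum Systems:\\
Bogoliubov Components and Photon Counters}
\author{Claude}
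\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines the input-output closure of the physically realizable
finite-level quantum systems, within the class of continuous Markovian systems
with finite-dimensional memory. The limits are exactly the
Hudson--Parthasarathy models followed by a static device made of a Bogoliubov
component and photon counters, which may be switched by a classical variable.
Every sequence of models of fixed dimension whose outputs satisfy a tightness
condition has a subsequence with such a limit, however its coefficients
diverge. Under the standard scaling of the Hamiltonian and coupling operators,
with centered outputs, no counters occur. The limit is computed explicitly
when a finite-level slow system has a centered coupling to an ergodic
finite-level fast system, or a linear coupling to a stable linear one.
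\end{abstract}

\section{Introduction}\label{sec:intro}

In quantum feedback control, components that respond much faster than the
signals of interest are routinely removed by a singular perturbation
(adiabatic elimination). The reduced model is then connected to the rest of a
network. It must therefore reproduce the output fields, and it must describe a
device that quantum mechanics allows. The second requirement is usually
expressed as physical realizability: the model should be a
Hudson--Parthasarathy (HP) model, given by scattering, coupling and
Hamiltonian operators $(S,L,H)$ \cite{HP,GJ}.

For passive linear systems, physical realizability survives a singular
perturbation of the Hamiltonian and coupling operators \cite{Pet}. Vuglar and
Petersen \cite{VP} found that for general linear systems it can be lost, but
in only one way: the reduced model is a physically realizable system in series
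with a static Bogoliubov component. Gough, James and Nurdin \cite{GJN} had
observed that the HP class is not closed under input-output convergence, and
had enlarged the linear theory by such components. This raises the question of
what the closure is for nonlinear systems, and whether Bogoliubov components
are the only new objects in it.

The known limit theorems for nonlinear HP models do not reach this question.
In \cite{GvH,BS,BvHS,GNW} the fast dynamics relaxes to a subspace annihilated
by the fast coupling operators, and the limit is again an HP model. This
excludes a fast amplifier or a strongly driven atom. The recent network theorem
\cite{Bou} likewise assumes convergence to a unitary cocycle. More general fast
dynamics is treated in \cite{CVH,ACSR,Ben,Reese}. Those works concern the
reduced or conditional dynamics of the slow system, rather than the quantum
channel from inputs to outputs.

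This paper answers the question for finite-level systems. Theorem~\ref{th:closure}
shows that a continuous Markovian input-output system with finite-dimensional
memory is a limit of physically realizable systems if and only if it satisfies
a positivity condition. This in turn holds if and only if the system is an HP
model followed by a static device consisting of a Bogoliubov component and
photon counters. The device may depend on a classical variable of the memory.
Theorem~\ref{th:compact} shows that every sequence of models of fixed dimension
with tight outputs has a subsequence converging to such a system. No scaling
law and no splitting into slow and fast variables is assumed.

We then specialize to the scaling of \cite{VP}. For any finite-level model with
centered outputs, the limit exists and contains no counters
(Theorem~\ref{th:special}). It is given explicitly for a centered ergodic
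finite-level fast subsystem, and for a stable linear fast subsystem, passive or
not, that is coupled linearly (Theorem~\ref{th:explicit}). In the first of
these cases the Bogoliubov component cannot squeeze without adding noise
(Theorem~\ref{th:noise}). The slow system is finite-level throughout, so the
results complement those of \cite{VP} and do not contain them.

The closest earlier classification is Holevo's L\'evy--Khinchin formula for
continuous measurements \cite{Hol,Maa}, in which the outputs commute and there
is no input. Related structure theorems cover quasi-free hybrid semigroups
\cite{BW} and completely positive stochastic flows \cite{Bel}. Our derivation of
the normal form uses the cocycle method of \cite{PS,Sch}. The corrector
expansions follow \cite{Kur}. The description of slow variables by a completely
positive idempotent is also used in the study of metastability \cite{LLR}.

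Section~\ref{sec:model} sets up the models and the notion of convergence.
Section~\ref{sec:result} treats general singular perturbations first and the
special scaling second. Section~\ref{sec:ex} applies the results to a two-level
atom, and Section~\ref{sec:conc} concludes.

\section{Quantum System Model}\label{sec:model}

As in \cite{VP}, $\#$ denotes the entrywise adjoint and $\dagger$ the adjoint
transpose. For columns of numbers or operators we write
\[
\sy{f,g}=f^\dagger g-g^\dagger f .
\]
The bounded operators on $\hh$ are $\cB(\hh)$, and UCP means unital and
completely positive. On the Fock space of a field $u$ over $[0,t]$, the
exponential vectors satisfy
$\langle e(\alpha),e(\beta)\rangle=\exp\int_0^t\alpha^\dagger\beta$. The Weyl
operators $W(f)=\exp\int_0^t\sy{\mathrm{d}u,f}$ satisfy, for constant $f,g$,
\begin{equation}\label{eq:weyl}
W(f)^\dagger W(g)=e^{t\sy{f,g}/2}\,W(g-f).
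\end{equation}
The numbers $m$ of inputs and $p$ of outputs are fixed.

\begin{definition}
An \emph{HP model} on $\hh$ with separable noise space $\kk$ consists of an
isometry $S:\hh\otimes\CC^m\to\hh\otimes\kk$, an operator
$L:\hh\to\hh\otimes\kk$ and a Hamiltonian $H=H^\dagger$. It is a
\emph{physically realizable finite-level system} if $\hh$ and $\kk$ are
finite-dimensional and a subspace $\CC^p\subset\kk$ is designated as the output.
\end{definition}

Adding vacuum inputs completes $S$ to a unitary scattering matrix. The
evolution $U_t$ then solves \cite{HP,Par}
\begin{equation}\label{eq:hp}
\mathrm{d}U_t=\Big(\sum_{i,k}(S_{ik}-\delta_{ik})\dif\Lambda_{ik}
+\mathrm{d}u^\dagger L-L^\dagger S\dif u+K\dif t\Big)U_t,
\qquad K=-iH-\tfrac12L^\dagger L .
\end{equation}
For step functions $z=(\alpha,f,\beta)$ with values in
$\CC^m\times\CC^p\times\CC^m$, put
\[
V_t^\beta v=U_t(v\otimes e(\beta)),\qquad
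T_t^z(X)=V_t^{\alpha\dagger}\,(X\otimes W(f))\,V_t^\beta .
\]
These maps determine the joint state of the system and its outputs for every
input state, and they replace the transfer function. For constant $z$ they form
a semigroup, with generator
\begin{equation}\label{eq:gen0}
\cG^z(X)=K_\alpha^\dagger X+XK_\beta+L_\alpha^\dagger XL_\beta
+L_\alpha^\dagger fX-Xf^\dagger L_\beta-\tfrac12|f|^2X,
\end{equation}
where $L_\beta=L+S\beta$ and $K_\beta=K-L^\dagger S\beta$. If $z$ takes the
values $z_1,\dots,z_r$ on successive intervals of lengths $t_1,\dots,t_r$, then
\begin{equation}\label{eq:prod}
T^z_t=T^{z_1}_{t_1}\cdots T^{z_r}_{t_r}.
\end{equation}

\begin{definition}\label{def:static}
A \emph{static device} on $\kk$ consists of a projection-valued measure $E$ on
$\CC^p$ acting in $\kk$, a vector $w\in E(\CC^p\setminus\{0\})\kk$, an offset
$y_0\in\CC^p$, and a real-linear map $b_0:\CC^p\to E(\{0\})\kk$ such that
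\begin{equation}\label{eq:symp}
\sy{b_0(f),b_0(g)}=\sy{f,g}.
\end{equation}
With $\theta(x)=\min(1,|x|)$ and
$\nu(\mathrm{d}x)=\theta(x)^{-2}\|E(\mathrm{d}x)w\|^2$ on $x\ne0$, its
\emph{characteristics} are
\begin{equation}\label{eq:char}
\begin{split}
\pi(f)&=\int e^{\sy{x,f}}E(\mathrm{d}x),\qquad
b(f)=b_0(f)+\int_{x\neq0}\frac{e^{\sy{x,f}}-1}{\theta(x)}E(\mathrm{d}x)w,\\
\psi(f)&=\sy{y_0,f}-\tfrac12\|b_0(f)\|^2
+\int\big(e^{\sy{x,f}}-1-\sy{x,f}1_{|x|\le1}\big)\nu(\mathrm{d}x).
\end{split}
\end{equation}
The device has \emph{no counters} if $E(\{0\})=I$.
\end{definition}

\begin{remark}
Write $b_0(f)=B_1^\dagger f-B_2^Tf^\#$. The device produces the output
\[
\mathrm{d}y=B_1\dif u+B_2\dif u^\#+y_0\dif t
+\int x\,\big(\Lambda(\mathrm{d}x,\mathrm{d}t)-1_{|x|\le1}\nu(\mathrm{d}x)\dif t\big).
\]
The first two terms form a Bogoliubov component, possibly with more inputs than
outputs. Indeed, (\ref{eq:symp}) says that $BJB^\dagger=J$, where $B$ is the
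doubled-up matrix and $J=\mathrm{diag}(I,-I)$. The process $\Lambda$ counts the
photons in the channels $E(\mathrm{d}x)\kk$ after a local oscillator $w/\theta$
has been added. Each count adds an impulse $x$ to the output.
\end{remark}

For constant $f$, the Weyl operators of this output are
$e^{it\,\mathrm{Im}\,\psi(f)}W(b(f))\Gamma(\pi(f))$, where $\Gamma$ denotes
second quantization \cite{Par}. By the quantum It\^o formula, an HP model
followed by the device has the generator
\begin{equation}\label{eq:gen}
\cG^z(X)=K_\alpha^\dagger X+XK_\beta+L_\alpha^\dagger(X\otimes\pi(f))L_\beta
+L_\alpha^\dagger(X\otimes b(f))+(X\otimes b(-f)^\dagger)L_\beta+\psi(f)X .
\end{equation}

Fast decoherence can make part of a system classical. We therefore take as
\emph{memory} an algebra $\cA=\bigoplus_j\cB(\hh_j)$ on a finite-dimensional
space $\hh=\bigoplus_j\hh_j$. The projection onto $\hh_j$ is $1_j$, and the label
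$j$ is a classical variable.

\begin{definition}\label{def:io}
A \emph{Markovian input-output system} with memory $\cA$ is a family of
semigroups $T_t^z=e^{t\cG^z}$ on $\cA$, $z\in\CC^m\times\CC^p\times\CC^m$, with
$\cG^z$ continuous in $z$. It is extended to step functions by (\ref{eq:prod}).
It is \emph{admissible} if $T_t^{(\alpha,0,\beta)}(I)=e^{t\alpha^\dagger\beta}I$
and
\begin{equation}\label{eq:pos}
\sum_{i,k}e^{t\sy{f_i,f_k}/2}
\big\langle v_i,\,T_t^{(\beta_i,\,f_k-f_i,\,\beta_k)}(X_i^\dagger X_k)\,v_k\big\rangle\ge0
\end{equation}
for all $t\ge0$ and all finite families $X_i\in\cA$, $f_i\in\CC^p$,
$\beta_i\in\CC^m$, $v_i\in\hh$.
\end{definition}

For a physically realizable system the sum in (\ref{eq:pos}) equals
$\|\sum_i(X_i\otimes W(f_i))V_t^{\beta_i}v_i\|^2$. The same argument applies to
any quantum channel from memory and inputs to memory and outputs.
Admissibility plays the role that $(J,J)$-unitarity plays in \cite{VP}.

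\begin{definition}\label{def:ext}
A Markovian input-output system is an \emph{extended model} if there are an HP
model on $\hh$ and one static device for each label $j$ such that
\[
\cG^z(X)=\sum_j1_j\,\cG_j^z(X)\,1_j,\qquad X\in\cA,
\]
where $\cG_j^z$ is (\ref{eq:gen}) for the $j$th device.
\end{definition}

Thus the current value of the label selects the device. For $\cA=\cB(\hh)$, an
extended model is an HP model in series with a single static device.

\begin{definition}\label{def:conv}
Physically realizable systems $T^n$ on spaces $\mathsf{H}_n$ \emph{converge} to a
Markovian input-output system $T$ if there are UCP maps
$\iota_n:\cA\to\cB(\mathsf{H}_n)$ and $\Pi_n:\cB(\mathsf{H}_n)\to\cA$ such that
$\Pi_n\iota_n=\id$ and $\Pi_nT_t^{n,z}\iota_n\to T_t^z$ uniformly on bounded
sets. Here and below, a set of pairs $(t,z)$ is \emph{bounded} if $t$,
$\sup|z|$ and the number of steps of $z$ are bounded.
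\end{definition}

The map $\iota_n$ selects the slow observables, and $\Pi_n$ prepares the initial
state. Exponential vectors are total, so the joint characteristic function of
memory and outputs then converges for every input state.

\section{Main Result}\label{sec:result}

\subsection{General Singular Perturbations}

We first identify all possible limits.

\begin{theorem}\label{th:closure}
For a Markovian input-output system $T$ as in Definition~\ref{def:io}, the
following are equivalent:
\begin{enumerate}
\item[(a)] $T$ is a limit of physically realizable finite-level systems;
\item[(b)] $T$ is admissible;
\item[(c)] $T$ is an extended model.
\end{enumerate}
If these hold and $\cG^z$ is a polynomial in $f,f^\#$, then the devices can be
chosen to have no counters.
\end{theorem}

\begin{remark}
Admissibility passes to pointwise limits. Hence no further systems of the kind
in Definition~\ref{def:io} are obtained by approximating with
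infinite-dimensional or non-Markovian quantum devices. Also, by (c),
\[
\lim_{r\to\infty}r^{-2}\cG^{(0,rf,0)}(I)=-\tfrac12\sum_j\|b_{0,j}(f)\|^2\,1_j .
\]
The white noise covariance of the output therefore commutes with the whole
memory. A scattering matrix may depend on a quantum variable, but a variable
that controls the level of static squeezing has to be classical.
\end{remark}

The proof needs two lemmas. The first is the L\'evy--Khinchin analysis of
cocycles (cf.~\cite{PS}), with an extra symplectic term.

\begin{lemma}\label{lem:lk}
Let $\pi$ be a strongly continuous unitary representation of $(\CC^p,+)$ on
$\kk$. Let $b:\CC^p\to\kk$ and $\psi:\CC^p\to\CC$ be continuous, with
$b(f+g)=b(f)+\pi(f)b(g)$, $\psi(-f)=\psi(f)^\#$ and
\begin{equation}\label{eq:bb}
\langle b(f),b(g)\rangle=\psi(g-f)-\psi(-f)-\psi(g)+\tfrac12\sy{f,g}.
\end{equation}
Then $(\pi,b,\psi)$ are the characteristics of a static device.
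\end{lemma}

\begin{proof}
The spectral theorem gives $E$. The map $b_0=E(\{0\})b$ is additive and
continuous, hence real-linear. Since $\|b\|$ is subadditive, it grows at most
linearly. Let $\gamma$ be the Gaussian measure with
$\int e^{\sy{x,g}}\gamma(\mathrm{d}g)=e^{-|x|^2}$. Integrating the identity
$(\pi(g)-I)b(f)=(\pi(f)-I)b(g)$ against $\gamma(\mathrm{d}g)$ gives
\[
E(|x|>\delta)\,b(f)=(\pi(f)-I)\zeta_\delta,\qquad
\zeta_\delta=\int_{|x|>\delta}\frac{E(\mathrm{d}x)}{e^{-|x|^2}-1}\int b(g)\gamma(\mathrm{d}g).
\]
Consequently
$2\int(1-e^{-|x|^2})\|E(\mathrm{d}x)\zeta_\delta\|^2\le\int\|b\|^2\dif\gamma<\infty$.
So $w=\lim_{\delta\to0}\int\theta(x)E(\mathrm{d}x)\zeta_\delta$ exists, and $b$
has the form (\ref{eq:char}).

Let $\psi_1$ be the integral term of $\psi$ in (\ref{eq:char}), and let
$b_1=b-b_0$. Then
$\langle b_1(f),b_1(g)\rangle=\psi_1(g-f)-\psi_1(-f)-\psi_1(g)$. For
$\chi=\psi-\psi_1+\frac12\|b_0\|^2$, equation (\ref{eq:bb}) becomes
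\[
\chi(f+g)-\chi(f)-\chi(g)=\tfrac12\sy{f,g}-\tfrac12\sy{b_0(f),b_0(g)} .
\]
The left side is symmetric in $f,g$ and the right side is antisymmetric, so both
vanish. This proves (\ref{eq:symp}). It also shows that $\chi$ is real-linear.
As $\chi(-f)=\chi(f)^\#$, it is imaginary, so $\chi(f)=\sy{y_0,f}$ for some $y_0$.
\end{proof}

The second lemma justifies computations with oscillators. Let $a$ be the column
of annihilation operators of finitely many modes, let $\cN=1+a^\dagger a$, and
let $P_N$ be the projection onto $\{\cN\le N\}$. Polynomials in $a,a^\#$ may have
coefficients in $\cB(\hh)$, where $\dim\hh<\infty$.

\begin{lemma}\label{lem:trunc}
Consider coefficients $(DS,DL,H)$ with finitely many channels. Suppose that $S$
acts on $\hh$ only, that $L$ and $H$ are polynomials of degrees at most one and
two, and that $D=\mathrm{diag}(e^{\sy{a,x_i}})$, with $x_i=0$ unless $L_i$ acts
on $\hh$ only. Let $\cG^z$ be the expression (\ref{eq:gen0}) for these
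coefficients. Let $T^N$ be the finite-level system obtained by compressing $L$,
$H$ and $\sy{a,x_i}$ with $P_N$. For $v,v'$ with finitely many quanta, put
$\omega_s^N(Z)=\langle v,T_s^{N,z}(P_NZP_N)v'\rangle$.

If $Z$ is a polynomial times $e^{\sy{a,g}}$, then $\omega_s^N(Z)$ is bounded in
$N$, and
\[
\frac{\mathrm{d}}{\mathrm{d}s}\,\omega^N_s(Z)=\omega_s^N(\cG^{z(s)}Z)+o(1),\qquad N\to\infty .
\]
Both statements are uniform when $(s,z)$, $g$, and the degree and coefficients
of the polynomial are bounded.
\end{lemma}

\begin{proof}
Regard the truncated coefficients as bounded operators commuting with $P_N$, and
let $\cG_N^z$ be their generator. The derivative is exactly
$\omega_s^N(\cG_N^{z(s)}Z)$.

We first bound moments. In the grading by the eigenvalues $n$ of $\cN$, a
polynomial of degree $k$, truncated or not, is a band matrix with blocks
$O(n^{k/2})$. Its commutator with $\cN^r$ has blocks $O(n^{r-1+k/2})$. For
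$A_N=P_N\sy{a,x_i}P_N$, Gronwall's inequality therefore gives
$e^{-sA_N}\cN^re^{sA_N}\le e^{c|s|}\cN^r$, with $c$ independent of $N$. With
truncated coefficients and $H_\beta=H+\mathrm{Im}(L^\dagger S\beta)$,
\[
\cG_N^{(\beta,0,\beta)}(\cN^r)=|\beta|^2\cN^r+i[H_\beta,\cN^r]
+\tfrac12\big(L_\beta^\dagger[\cN^r,L_\beta]+[L_\beta^\dagger,\cN^r]L_\beta\big)
+L_\beta^\dagger(D^\dagger\cN^rD-\cN^r)L_\beta .
\]
The commutator terms are band matrices with blocks $O(n^r)$. The last term
involves only entries of $L_\beta$ that are bounded and commute with $\cN$. So
the whole expression is at most $c\cN^r$, and $\|\cN^rV_s^\beta v'\|$ is bounded
in $N$ for every $r$.

Call a sequence $Z_N$ \emph{tame} if, for some $k$, the norms
$\|\cN^rZ_N\cN^{-r-k}\|$ are bounded in $N$ for every $r\ge0$. Call it
\emph{negligible} if they tend to zero. Tame sequences form an algebra, in which
the negligible ones form an ideal containing $I-P_N$. Polynomials, Weyl operators
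and the operators $e^{sA_N}$ are tame. With $A=\sy{a,x_i}$, the difference
\[
e^{A_N}-e^A=\int_0^1e^{sA_N}(A_N-A)e^{(1-s)A}\dif s
\]
is negligible, and the same holds for $-A$. Hence $\cG_N^zZ-\cG^zZ$ is
negligible. Both claims now follow from
\begin{equation}\label{eq:mom}
|\omega_s^N(Z)|\le\|V_s^\alpha v\|\,\|Z\cN^{-k}\|\,\|\cN^kV_s^\beta v'\| .
\end{equation}
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:closure}]
\emph{(a)$\Rightarrow$(b).} The operator matrix with entries
$V_t^{\beta_i\dagger}\big(\iota_n(X_i^\dagger X_k)\otimes W(f_i)^\dagger W(f_k)\big)V_t^{\beta_k}$
is positive, and remains so after $\Pi_n$ is applied. Using (\ref{eq:weyl}) and
letting $n\to\infty$ gives (\ref{eq:pos}). The normalization also passes to the
limit.

\medskip
\emph{(b)$\Rightarrow$(c).} Fix $j$. Let $\cV$ be the algebraic direct sum of
copies of $\cA\otimes\hh_j$ indexed by $(f,\beta)$, and write its elementary
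tensors as $(X,f,\beta,v)$. By (\ref{eq:pos}), the sesquilinear form
\[
Q_t\big((X,f,\alpha,v),(X',f',\beta,v')\big)
=e^{t\sy{f,f'}/2}\big\langle v,T_t^{(\alpha,f'-f,\beta)}(X^\dagger X')v'\big\rangle
\]
is nonnegative. At $t=0$ it equals
$\langle\mathrm{ev}\,\xi,\mathrm{ev}\,\xi'\rangle$, where
$\mathrm{ev}(X,f,\beta,v)=Xv$. Its derivative $Q$ at $t=0$ is therefore Hermitian
on $\cV$ and nonnegative on $\cV_0=\ker\mathrm{ev}$. Let $\mathcal{K}$ be the
Hilbert space obtained from $(\cV_0,Q)$. It is separable because $\cG^z$ is
continuous.

Left multiplication on the first entry preserves $\cV_0$ and satisfies
$Q(X\xi,\xi')=Q(\xi,X^\dagger\xi')$. It thus represents $\cA$ on $\mathcal{K}$.
Let $\tau_g$ replace $f$ by $f+g$. On elementary tensors,
\[
Q(\tau_g\xi,\tau_g\xi')-Q(\xi,\xi')
=\tfrac12\big(\sy{f,g}+\sy{g,f'}\big)\langle\mathrm{ev}\,\xi,\mathrm{ev}\,\xi'\rangle .
\]
Each of the two terms sums to zero when $\xi,\xi'\in\cV_0$. So $\tau$ induces a
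strongly continuous unitary representation that commutes with $\cA$. We may
therefore write $\mathcal{K}=\bigoplus_i\hh_i\otimes\kk_{ij}\subset\hh\otimes\kk_j$,
where $\kk_j=\bigoplus_i\kk_{ij}$, in such a way that $X\tau_f$ acts as
$X\otimes\pi(f)$.

Choose a unit vector $e\in\hh_j$ and define
\[
s(v)=(ve^\dagger,0,0,e),\qquad \ell_\beta(v)=(I,0,\beta,v)-s(v)\in\cV_0,\qquad
\varphi(f)=\langle e,\cG^{(0,f,0)}(ee^\dagger)e\rangle .
\]
Then $s(Xv)=Xs(v)$ and $Q(s(v),\tau_fs(v'))=\varphi(f)\langle v,v'\rangle$. The
map sending $v$ to the class of $\tau_fs(v)-s(v)$ intertwines the actions of
$\cA$. By Schur's lemma it equals $v\mapsto v\otimes b(f)$ for a vector $b(f)$,
and $b(f+g)=b(f)+\pi(f)b(g)$. Put $\psi=\varphi-\varphi(0)$. Expanding
$Q(\tau_fs(e)-s(e),\tau_gs(e)-s(e))$ gives (\ref{eq:bb}), which also shows that
$b$ is continuous. Since $Q$ is Hermitian, $\varphi(-f)=\varphi(f)^\#$.
Lemma~\ref{lem:lk} now provides a static device.

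Let $L_\beta v$ be the class of $\ell_\beta(v)$, and define $K_\beta$ on $\hh_j$ by
$\langle v,K_\beta v'\rangle=Q(s(v),\ell_\beta(v'))+\frac12\varphi(0)\langle v,v'\rangle$.
We have
\[
\langle v,\cG^z(X)v'\rangle
=Q\big(s(v)+\ell_\alpha(v),\,X\tau_f(s(v')+\ell_\beta(v'))\big),
\]
and the four terms are
\begin{align*}
Q(s(v),X\tau_fs(v'))&=\varphi(f)\langle v,Xv'\rangle,\\
Q(\ell_\alpha(v),X\tau_fs(v'))&=\langle L_\alpha v,Xv'\otimes b(f)\rangle
+Q(\ell_\alpha(v),s(Xv')),\\
Q(s(v),X\tau_f\ell_\beta(v'))&=Q(\tau_{-f}s(X^\dagger v),\ell_\beta(v'))
=\langle X^\dagger v\otimes b(-f),L_\beta v'\rangle+Q(s(X^\dagger v),\ell_\beta(v')),\\
Q(\ell_\alpha(v),X\tau_f\ell_\beta(v'))&=\langle L_\alpha v,(X\otimes\pi(f))L_\beta v'\rangle .
\end{align*}
Their sum is the matrix element of (\ref{eq:gen}).

It remains to find the dependence on $\beta$. Write $L,K$ for the values at
$\beta=0$. The normalization gives
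\[
K_\alpha^\dagger+K_\beta+L_\alpha^\dagger L_\beta=\alpha^\dagger\beta\,I .
\]
Taking differences yields $(L_\alpha-L)^\dagger(L_\beta-L)=\alpha^\dagger\beta I$,
so $L_\beta=L+S\beta$ for an isometry $S$. Taking $\alpha=\beta=0$ yields
$K=-iH-\frac12L^\dagger L$ with $H=H^\dagger$. Taking $\alpha=0$ then yields
$K_\beta=K-L^\dagger S\beta$. The direct sums of these $S,L,H$ over $j$ form an
HP model with noise space $\bigoplus_j\kk_j$. Extend the $j$th device by
including the other summands in $E(\{0\})$. This proves (c).

If $\cG^z$ is polynomial in $f,f^\#$, then for $\xi,\xi'\in\cV_0$ the matrix
elements $Q(\xi,\tau_g\xi')$ of $\pi$ are bounded polynomials in $g,g^\#$. They
are constant, so $\pi=I$ and there are no counters.

\medskip
\emph{(c)$\Rightarrow$(a).} By a diagonal argument, property (a) is preserved
under locally uniform convergence of the generators. We use this to simplify the
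model, and then pass its output through a broadband filter cavity.

Give each $j$ its own copy $\kk_j$ of the noise space, send $L1_j$ and $S1_j$
into that copy, and replace $H$ by $\sum_j1_jH1_j$. The generator is unchanged.
It is now (\ref{eq:gen}) with $\pi=\bigoplus_j\pi_j$, with $X\otimes b$ read as
$\sum_jX1_j\otimes b_j$, and with $\psi=\sum_j\psi_j1_j$.

In each device, approximate $w$ by $E(|x|>\delta)w$. Then $\zeta=w/\theta$ is a
vector, and the second term of $b(f)$ is $(\pi(f)-I)\zeta$. The substitution
\[
L\to L+1_j\otimes\zeta,\quad
K\to K-(1_j\otimes\zeta^\dagger)L-\tfrac12\|\zeta\|^21_j,\quad
y_0\to y_0-\int_{|x|\le1}x\,\nu(\mathrm{d}x),\quad w\to0
\]
leaves (\ref{eq:gen}) unchanged. Next replace $E$ by its images under finitely
valued maps of $\CC^p$ that fix $0$ and converge pointwise to the identity. The
corresponding $\pi(f)$ converge strongly, locally uniformly in $f$. In each of
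the finitely many spectral subspaces, keep only the span of the components of
$S$, $L$ and $b_0$. We may thus assume that $\dim\kk<\infty$ and $b=b_0$.

Adjoin $p$ modes $a$ and put $\kappa=\eps^{-1/2}$. Let $b(a)$ be
$\sum_j1_j\otimes b_j(f)$ with $f,f^\#$ replaced by $a,a^\#$. Put
$y_0=\sum_j1_jy_{0,j}$, $C=-b(a)$ and $D=\sum_xe^{\kappa\sy{a,x}}E(\{x\})$, so that
$DC=C$. On the noise space $\kk\oplus\CC^p$, with the second summand as output,
define
\[
S^\eps=\begin{bmatrix}DS\\0\end{bmatrix},\quad
L^\eps=\begin{bmatrix}DL+\kappa C\\ \kappa a\end{bmatrix},\quad
K^\eps=K-\kappa C^\dagger L-\tfrac12\kappa^2(C^\dagger C+a^\dagger a)+\kappa\sy{a,y_0}.
\]
We have $K^\eps+K^{\eps\dagger}+L^{\eps\dagger}L^\eps=0$, and the model is of the
type in Lemma~\ref{lem:trunc}.

Let $W_a(g)=e^{\sy{a,g}/\kappa}$ and $Z=X\otimes W_a(g)$ with $X\in\cA$. From
$\kappa[a,W_a(g)]=gW_a(g)$ and $\kappa[a^\#,W_a(g)]=g^\#W_a(g)$ we obtain
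\[
D^\dagger ZD=Z\otimes\pi(g),\quad \kappa[Z,C]=b(g)Z,\quad
\kappa[C^\dagger,Z]=b(-g)^\dagger Z,\quad \kappa\big[Z,\sy{a,y_0}\big]=\sy{y_0,g}Z .
\]
Moreover, by (\ref{eq:symp}),
\[
\tfrac12\kappa^2\big(C^\dagger[Z,C]+[C^\dagger,Z]C\big)
=-\tfrac12\big(\kappa\sy{a,g}+b(g)^\dagger b(g)\big)Z .
\]
The output channels contribute
$\big(-\frac12\kappa\sy{a,g}-\frac12|g|^2+\kappa\sy{a,f}+f^\dagger g-\frac12|f|^2\big)Z$
to (\ref{eq:gen0}). Adding the terms gives the exact identity
\begin{equation}\label{eq:inter}
\cG^{\eps,(\alpha,f,\beta)}(Z)=\cG^{(\alpha,g,\beta)}(X)\otimes W_a(g)
+\big(\kappa\sy{a,f-g}+\tfrac12\sy{f,g}-\tfrac12|f-g|^2\big)Z .
\end{equation}

Given a step function $z$ on $[0,t]$, solve backwards in time
\[
\dot g=\kappa^2(g-f),\quad g(t)=0;\qquad
\dot X=-\big(\cG^{(\alpha,g,\beta)}-\tfrac12|f-g|^2\big)X,\quad X(t)=X .
\]
The Weyl relations give
$\frac{\mathrm{d}}{\mathrm{d}s}W_a(g)=-\big(\kappa\sy{a,f-g}+\frac12\sy{f,g}\big)W_a(g)$.
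By (\ref{eq:inter}), $Z(s)=X(s)\otimes W_a(g(s))$ satisfies
$\dot Z+\cG^{\eps,z(s)}Z=0$ and $Z(t)=X\otimes I$.

For the truncated systems let $\iota(X)=X\otimes I$, and let $\Pi$ be the
expectation in the vacuum of $a$ followed by $X\mapsto\sum_j1_jX1_j$.
Lemma~\ref{lem:trunc} gives
\[
\lim_{N\to\infty}\Pi\,T_t^{\eps,N,z}\iota(X)=e^{-|g(0)|^2/(2\kappa^2)}X(0),
\]
uniformly on bounded sets. Now $|g|\le\sup|f|$ and $\int_0^t|g-f|=O(\eps)$. Hence
the right side tends to $T_t^z(X)$ as $\eps\to0$, again uniformly on bounded sets.
A diagonal sequence in $(\eps,N)$ proves (a).
\end{proof}

We next show that limits exist under a hypothesis on the outputs alone. Let $T^n$
be physically realizable systems on a fixed space $\CC^d$, with arbitrary
coefficients $(S_n,L_n,H_n)$. For constant $f,\beta$, define
\[
R_n(\lambda)=\lambda\int_0^\infty e^{-\lambda t}T_t^{n,0}\dif t,\qquad
\Delta_n(t,f,\beta)=V_t^{\beta\dagger}\,|W(f)-I|^2\,V_t^\beta ,
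\]
where $V_t^\beta$ belongs to the $n$th system. Let
$\varrho_n=d^{-1}\mathrm{tr}\circ R_n(1)$. This is the time-averaged state reached
from the maximally mixed state with vacuum input. We say that the
\emph{outputs are tight} if, whenever $(t,f,\beta)$ is restricted to a bounded set,
\begin{equation}\label{eq:tight}
\lim_{\eta\to0}\ \sup_n\ \sup_{t|f|\le\eta}\ \varrho_n\big(\Delta_n(t,f,\beta)\big)=0 .
\end{equation}
Thus the output quadratures neither escape to infinity nor jump at time zero. It
suffices that, starting from $\varrho_n$, their second moments at time $t$ be
$O(t)$, uniformly in $n$ and for bounded $t$ and $\beta$.

\begin{theorem}\label{th:compact}
Let $T^n$ be physically realizable systems on $\CC^d$ with tight outputs. Then
there are an extended model $T$ with memory $\cA$, and UCP maps
$\iota:\cA\to\cB(\CC^d)$, $\Pi:\cB(\CC^d)\to\cA$ with $\Pi\iota=\id$, such that
along a subsequence
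\[
\Pi\,T_t^{n,z}\to T_t^z\,\Pi\quad\text{uniformly on bounded sets},\qquad
R_n(\lambda)\to\iota\,\lambda(\lambda-\cG^0)^{-1}\Pi\quad(\lambda>0).
\]
\end{theorem}

\begin{remark}
The first limit applies to every observable and to the initial states prepared by
$\Pi$. The second shows that $\cA$ omits no slow variable: from any initial state,
the time-averaged vacuum dynamics is asymptotically that of the reduced model.
\end{remark}

\begin{proof}
Throughout, $z=(\alpha,f,\beta)$ is constant, all parameters lie in a bounded set,
and $c$ does not depend on $n$.

\emph{The memory.} The maps $R_n(\lambda)$ are UCP and locally equicontinuous in
$\lambda>0$. Along a subsequence they converge to maps $R(\lambda)$, which satisfy
\[
(\lambda-\mu)R(\lambda)R(\mu)=\lambda R(\mu)-\mu R(\lambda).
\]
Any limit point $P$ of $R(\lambda)$ as $\lambda\to\infty$ therefore satisfies
$PR(\mu)=R(\mu)P=R(\mu)$. Two such points satisfy $P=PP'=P'$. So $R(\lambda)\to P$,
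and $P$ is a UCP idempotent. By \cite[Theorem~3.1]{CE}, the range of a UCP
idempotent is unitally completely order isomorphic to a $C^*$-algebra. This gives
$\cA$, $\iota$ and $\Pi$ with $\Pi\iota=\id$ and $\iota\Pi=P$.

Since $R_n(\lambda)\cG^{n,0}=\lambda(R_n(\lambda)-\id)$, we have
$\|R_n(\lambda)(T_\delta^{n,0}-\id)\|\le2\lambda\delta$. For $\Delta\ge0$ and
$\lambda\ge1$ we have $\|R_n(\lambda)\Delta\|\le\lambda d\,\varrho_n(\Delta)$.
Approximating $P$ by $R_n(\lambda)$ and using (\ref{eq:tight}) gives
\begin{equation}\label{eq:small}
\lim_{\eta\to0}\limsup_n\sup_{\delta\le\eta}\|P(T_\delta^{n,0}-\id)\|=0,\qquad
\lim_{\eta\to0}\limsup_n\sup_{t|f|\le\eta}\|P\Delta_n(t,f,\beta)\|=0 .
\end{equation}

\emph{Equicontinuity.} Put $F_n(t,z)=PT_t^{n,z}$. We use the Cauchy--Schwarz
inequality for UCP maps,
\begin{equation}\label{eq:cs}
\|P(A^\dagger B)\|\le\|A\|\,\|P(B^\dagger B)\|^{1/2},
\end{equation}
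and the bound $\|V_\delta^\beta-V_\delta^0\|\le c\sqrt\delta$. Since
$F_n(t+\delta,z)-F_n(t,z)=(F_n(\delta,z)-P)T_t^{n,z}$, they give
\[
\|F_n(t+\delta,z)-F_n(t,z)\|\le
c\big(\|P\Delta_n(\delta,f,\beta)\|^{1/2}+\sqrt\delta+\|P(T_\delta^{n,0}-\id)\|\big).
\]
By (\ref{eq:weyl}) and (\ref{eq:cs}), replacing $f$ by $g$ changes $F_n$ by at most
$c|g-f|+c\|P\Delta_n(t,g-f,\beta)\|^{1/2}$. The dependence on $\alpha,\beta$ is
Lipschitz, uniformly in $n$. By (\ref{eq:small}) and the Arzel\`a--Ascoli theorem,
a subsequence of $F_n$ converges locally uniformly to a continuous $F$, with
$F(0,z)=P$.

\emph{The Markov property.} We claim that $F(t,z)P=F(t,z)$. Applying (\ref{eq:cs})
to the Weyl operator of the interval $[t,t+\delta]$ gives
\begin{equation}\label{eq:late}
\|F_n(t+\delta,z)-F_n(t,z)T_\delta^{n,0}\|\le
c\sqrt\delta+c\,\|F_n(t,(\beta,0,\beta))\,\Delta_n(\delta,f,\beta)\|^{1/2}.
\end{equation}
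Suppose the last term tends to zero in the sense of the first limit in
(\ref{eq:small}). Averaging over $\delta$ with density $\lambda e^{-\lambda\delta}$,
and letting $n\to\infty$, we find
\[
\|F(t,z)-F(t,z)R(\lambda)\|\le h(\eta)+ce^{-\lambda\eta},
\]
where $h$ does not depend on $\lambda$ and $h(\eta)\to0$ as $\eta\to0$. Letting
$\lambda\to\infty$ and then $\eta\to0$ gives the claim. For $f=0$ the last term of
(\ref{eq:late}) vanishes, so the claim holds in that case. Therefore
$F_n(t,(\beta,0,\beta))=F(t,(\beta,0,\beta))P+o(1)$, and (\ref{eq:small}) verifies
the supposition for every $f$.

Define $T_t^z=\Pi F(t,z)\iota$. The claim gives $\Pi T_t^{n,z}\to T_t^z\Pi$, and by
induction the same holds for the products (\ref{eq:prod}). In particular each $T^z$
is a semigroup. Its generator is continuous in $z$, because
$\cG^z=(T^z_t-\id)(\int_0^tT^z_s\dif s)^{-1}$ for small $t$.
Theorem~\ref{th:closure} shows that $T$ is an extended model. Finally,
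$R(\lambda)=PR(\lambda)=\lambda\int_0^\infty e^{-\lambda t}\iota T_t^0\Pi\dif t$ by
dominated convergence.
\end{proof}

\subsection{A Special Class of Singular Perturbations}

The nonlinear counterpart of the scaling in \cite{VP} is
\begin{equation}\label{eq:scale}
S^\eps=S,\qquad L^\eps=\kappa C+L,\qquad H^\eps=\kappa^2H_2+\kappa H_1+H,\qquad
\kappa=\eps^{-1/2}.
\end{equation}
Let $\cL(Z)=i[H_2,Z]+C^\dagger ZC-\frac12(C^\dagger CZ+ZC^\dagger C)$ be the fast
Lindblad generator. For $f\in\CC^p$, put
\[
A=iH_1+\tfrac12\sy{L,C},\qquad A_f=\sy{f,C},\qquad
\partial Z=[Z,C],\qquad\partial^\dagger Z=[C^\dagger,Z].
\]
Then $(\partial Z)^\dagger=\partial^\dagger(Z^\dagger)$ and
\begin{equation}\label{eq:leib}
\cL(Z_1Z_2)=\cL(Z_1)Z_2+Z_1\cL(Z_2)+(\partial^\dagger Z_1)(\partial Z_2).
\end{equation}
Expanding (\ref{eq:gen0}) gives $\cG^{\eps,z}=\kappa^2\cL+\kappa\cG_1^z+\cG_0^z$, where
$\cG_0^z$ is (\ref{eq:gen0}) for $(S,L,H)$ and
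\begin{equation}\label{eq:g1}
\cG_1^z(Z)=AZ-Z(A+A_f)+L_\alpha^\dagger\,\partial Z+(\partial^\dagger Z)(L_\beta+f).
\end{equation}
We say that the \emph{outputs are centered} if the $p$ output entries of $C$ have
zero mean in every stationary state of $\cL$. This rules out a mean output of order
$\kappa$.

\begin{theorem}\label{th:special}
Consider a finite-level system (\ref{eq:scale}) with centered outputs. There are an
extended model $T$ with no counters, and UCP maps $\iota,\Pi$ with $\Pi\iota=\id$,
such that
\[
\|T_t^{\eps,z}\iota-\iota\,T_t^z\|=O(\sqrt\eps)\qquad\text{uniformly on bounded sets.}
\]
\end{theorem}

\begin{remark}
The estimate holds for all initial states. The fast dynamics may have many
stationary states, mixed stationary states and undamped oscillations.
\end{remark}

\begin{proof}
The time average $\EE$ of $e^{t\cL}$ is a UCP projection onto $\ker\cL$ along the
range of $\cL$. Let $\cL^+$ invert $\cL$ on its range and vanish on its kernel.

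Let $Z\in\ker\cL$. By (\ref{eq:leib}),
$\EE((\partial Z)^\dagger\partial Z)=\EE\cL(Z^\dagger Z)=0$, and likewise for
$Z^\dagger$. By (\ref{eq:cs}), $\EE$ annihilates every product that ends in
$\partial Z$ or begins with $\partial^\dagger Z$. Centering gives $A_f=\cL Y_f$ for
some $Y_f$, and hence $\EE(ZA_f)=\EE\cL(ZY_f)=0$. Thus, on $\ker\cL$, the map
\[
M=\EE\,\cG_1^z=\EE[A,\,\cdot\,]
\]
does not depend on $z$.

For $X\in\ker\cL$ we have
$\kappa^{-1}\cG^{\eps,0}(X-\kappa^{-1}\cL^+\cG_1^0X)=MX+O(\kappa^{-1})$. Duhamel's
formula gives $T_{t/\kappa}^{\eps,0}\EE\to e^{tM}\EE$, so $e^{tM}\EE$ is UCP. Its
time average $P$ is a UCP idempotent, which on $\ker\cL$ projects onto $\ker M$
along the range of $M$. Factor $P=\iota\Pi$ as in the previous proof.

For $X\in\ker M$, set
\[
M_0^zX=\EE(\cG_0^z-\cG_1^z\cL^+\cG_1^z)X,\qquad\tilde\cG^zX=PM_0^zX .
\]
Let $X'$ be the element of the range of $M$ with $MX'=\tilde\cG^zX-M_0^zX$. Put
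\[
X_1=X'-\cL^+\cG_1^zX,\qquad X_2=-\cL^+(\cG_0^zX+\cG_1^zX_1),\qquad
\mathcal{J}X=X+\kappa^{-1}X_1+\kappa^{-2}X_2 .
\]
Then $\cL X_1+\cG_1^zX=MX=0$ and $\EE(\cG_0^zX+\cG_1^zX_1)=\tilde\cG^zX$. It follows that
\begin{equation}\label{eq:corr}
\cG^{\eps,z}\mathcal{J}X=\tilde\cG^zX+\kappa^{-1}(\cG_0^zX_1+\cG_1^zX_2)+\kappa^{-2}\cG_0^zX_2 .
\end{equation}
So the derivative of $s\mapsto T_s^{\eps,z}\mathcal{J}e^{(t-s)\tilde\cG^z}X$ is
$O(\kappa^{-1})$. This proves the estimate for constant $z$, with
$T^z_t=\Pi e^{t\tilde\cG^z}\iota$. It extends to step functions by (\ref{eq:prod}).
Since $\tilde\cG^z$ is polynomial in $f,f^\#$, Theorem~\ref{th:closure} shows that $T$
is an extended model with no counters.
\end{proof}

The limit can be written down when there is a separate fast subsystem. Let the
system space be $\hh\otimes\mathsf{f}$ with $\dim\hh<\infty$, let $\kk=\CC^m$, and let
$C$ and $H_2$ act on $\mathsf{f}$ only. We consider two cases.
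\begin{enumerate}
\item[(i)] The space $\mathsf{f}$ is finite-dimensional, $\cL$ has a unique stationary
state $\rho$ on it, the outputs are centered, and $(\id\otimes\rho)(A)=0$.
\item[(ii)] The space $\mathsf{f}$ carries finitely many modes $a$. The column $C$ is
linear and $H_2$ is quadratic in $a,a^\#$, and $H_1$ is linear with coefficients in
$\cB(\hh)$; all three are homogeneous. The operators $S,L,H$ act on $\hh$ only. The
matrix $F_d$ defined by $\cL\breve a=F_d\breve a$, where
$\breve a=\left[\begin{smallmatrix}a\\a^\#\end{smallmatrix}\right]$, is Hurwitz, and
$\rho$ is the stationary Gaussian state.
\end{enumerate}
Write $\EE=\id\otimes\rho$. Let $Y$ and $Y_f$ be the solutions of
\[
\cL Y=A,\qquad\cL Y_f=A_f,\qquad\EE Y=\EE Y_f=0,
\]
taken linear in $a,a^\#$ in case (ii). They are anti-Hermitian. Let $L^2(\rho)$ be the
space of fast operators with inner product $\rho(Z_1^\dagger Z_2)$, modulo null
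vectors. A column of $m$ operators on $\hh\otimes\mathsf{f}$ defines a map
$\hh\to\hh\otimes L^2(\rho)\otimes\CC^m$. For two such maps and $X\in\cB(\hh)$, the
product $Z_1^\dagger XZ_2$ is $\EE(Z_1^\dagger XZ_2)$.

\begin{theorem}\label{th:explicit}
In case (i) or (ii), the formulas
\begin{equation}\label{eq:limit}
\tilde S=S,\qquad\tilde L=L+\partial Y,\qquad
\tilde K=\EE\big(K-YA-(\partial Y)^\dagger L\big),\qquad b_0(f)=f+\partial Y_f
\end{equation}
define an HP model on $\hh$ with noise space $L^2(\rho)\otimes\CC^m$, and a Bogoliubov
component. Their series connection $T$ satisfies
\[
\big\langle v,\big(T_t^{\eps,z}(X\otimes I)-T_t^z(X)\otimes I\big)v'\big\rangle=O(\sqrt\eps)
\]
uniformly on bounded sets, for $X\in\cB(\hh)$. The vectors $v,v'$ are arbitrary in
case (i), and have finitely many quanta in case (ii).
\end{theorem}

\begin{remark}
In case (ii), $\partial Y$ and $\partial Y_f$ contain no fast operators, so the noise
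space reduces to $\CC^m$. If $p=m$ and
$\left[\begin{smallmatrix}C\\C^\#\end{smallmatrix}\right]=N_b\breve a$, the Bogoliubov
matrix is $I+N_bF_d^{-1}JN_b^\dagger J$. This is the matrix $K_0$ of \cite{VP} for
trivial scattering, now obtained with a nonlinear slow system.
\end{remark}

\begin{proof}
\emph{Convergence.} In case (i) we have $M=0$, and the proof of
Theorem~\ref{th:special} applies with $P=\EE$ and $X'=0$. Writing $Y'=Y+Y_f$, we have
\begin{equation}\label{eq:x1}
X_1=Y^\dagger X+XY',\qquad\tilde\cG^zX=\EE(\cG_0^zX+\cG_1^zX_1).
\end{equation}

In case (ii), (\ref{eq:leib}) shows that $\cL$ acts as a derivation on the fast
polynomials of degree $r$ modulo those of lower degree. Its eigenvalues there are sums
of $r$ eigenvalues of $F_d$. Hence $e^{t\cL}\to\EE$ exponentially on polynomials of
bounded degree. So (\ref{eq:corr}) and (\ref{eq:x1}) hold, with $X_1$ linear, $X_2$
quadratic, and remainders of degree at most three.

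Apply Lemma~\ref{lem:trunc} with $D=I$. For $f=0$, $\alpha=\beta$ and $v=v'$, let
$\mu_N=\sup_{s\le t}\omega_s^N(\cN^3)$. The polynomial $Z(s)=e^{\kappa^2s\cL}\cN^3$ has
degree at most six and equals $\rho(\cN^3)I+O(e^{-\gamma\kappa^2s})$ for some
$\gamma>0$. On fast polynomials, $\cG_0^z$ is multiplication by $|\beta|^2$, while
$\cG_1^z$ lowers the degree and annihilates $I$. Also
$|\omega^N_s(Z)|\le\|\cN^{-3/2}Z\cN^{-3/2}\|\mu_N$. Integrating the derivative of
$s\mapsto\omega_s^N(Z(t'-s))$ over $[0,t']$, for each $t'\le t$, therefore gives
\[
\mu_N\le c+c\kappa^{-1}\mu_N+o(1),\qquad N\to\infty,
\]
with $c$ independent of $\kappa\ge1$. Thus $\limsup_N\mu_N$ is bounded for large
$\kappa$. By (\ref{eq:mom}), the correctors and the remainders in (\ref{eq:corr})
contribute $O(\kappa^{-1})$. Integrating the derivative of
$\omega^N_s(\mathcal{J}e^{(t-s)\tilde\cG^z}X)$ over each interval on which $z$ is
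constant gives the stated estimate for the truncated systems, up to $o(1)$ as
$N\to\infty$.

It remains to remove the truncation. On a fixed vector with finitely many quanta, a
product of $\ell$ coefficients of (\ref{eq:hp}) or their adjoints, of which $k$ are
$K^\eps$ or $K^{\eps\dagger}$, has norm at most $c^\ell\sqrt{(\ell+k)!}$. Under this
bound, Fagnola's criterion \cite[Remark~3]{BvHS} gives a unique unitary solution, and
these vectors form a core for its associated semigroups. By \cite[Theorem~2]{BvHS},
unitary solutions whose coefficients converge on that core converge strongly. The
truncated coefficients eventually agree with the original ones on each such vector, so
we may let $N\to\infty$.

\emph{The limit.} For anti-Hermitian $Z_1,Z_2$, applying $\EE$ to (\ref{eq:leib}) gives
\begin{equation}\label{eq:i1}
\EE\big((\partial Z_1)^\dagger X\,\partial Z_2\big)=\EE\big(\cL(Z_1)XZ_2+Z_1X\cL(Z_2)\big).
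\end{equation}
With $Z_1=Z_2=Y$ and $X=I$, this shows that
$\tilde K+\tilde K^\dagger+\tilde L^\dagger\tilde L=0$. The map $\tilde S$ is an
isometry, so (\ref{eq:limit}) is an HP model, and
$\tilde K_\beta=\EE(K_\beta-YA-(\partial Y)^\dagger L_\beta)$.

For anti-Hermitian $Z$ we have $[A_f,Z]=(\partial Z)^\dagger f-f^\dagger\partial Z$.
Together with (\ref{eq:i1}) this yields
\begin{equation}\label{eq:i2}
\EE\big(b_0(f)^\dagger\partial Z\big)=\EE\big(ZA_f+Y_f\cL(Z)+(\partial Z)^\dagger f\big).
\end{equation}
Taking $Z=Y_g$, we find
\begin{equation}\label{eq:i3}
\langle b_0(f),b_0(g)\rangle=f^\dagger g
+\EE\big((\partial Y_f)^\dagger g+(\partial Y_g)^\dagger f+Y_gA_f+Y_fA_g\big).
\end{equation}
The last term is symmetric in $f,g$, which proves (\ref{eq:symp}).

Now put $A'=A+A_f$ and $L'=L_\beta+f$. By (\ref{eq:gen0}) and (\ref{eq:g1}),
\begin{align*}
\cG_0^zX&=K_\alpha^\dagger X+X\big(K_\beta-f^\dagger L_\beta-\tfrac12|f|^2\big)+L_\alpha^\dagger XL',\\
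\cG_1^zX_1&=-\big(AY+L_\alpha^\dagger\partial Y\big)X-X\big(Y'A'+(\partial Y')^\dagger L'\big)\\
&\qquad+\big(AXY'+YXA'\big)+L_\alpha^\dagger X\,\partial Y'+(\partial Y)^\dagger XL' .
\end{align*}
By (\ref{eq:i1}), $\EE(AXY'+YXA')=\EE((\partial Y)^\dagger X\partial Y')$. Since
$L'+\partial Y'=\tilde L_\beta+b_0(f)$, we obtain
\[
\tilde\cG^zX=\tilde K_\alpha^\dagger X+X\tilde K_\beta
+\tilde L_\alpha^\dagger X\big(\tilde L_\beta+b_0(f)\big)-X\Theta,
\]
where
\[
\Theta=\EE\big(b_0(f)^\dagger L_\beta\big)+\EE\big(YA_f+Y_fA+(\partial Y)^\dagger f\big)
+\EE\big(\tfrac12|f|^2+Y_fA_f+(\partial Y_f)^\dagger f\big).
\]
The second term is $\EE(b_0(f)^\dagger\partial Y)$ by (\ref{eq:i2}). The third is
$\frac12\|b_0(f)\|^2$ by (\ref{eq:i3}). So
$\Theta=b_0(f)^\dagger\tilde L_\beta+\frac12\|b_0(f)\|^2$, and $\tilde\cG^z$ is
(\ref{eq:gen}) with $\pi=I$, $b=b_0$ and $y_0=0$.
\end{proof}

In case (i) the noise space may be larger than $\CC^m$. The last result shows that
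extra channels cannot be avoided when the component is active.

\begin{theorem}\label{th:noise}
In case (i), suppose that the vectors $b_0(f)$, $f\in\CC^p$, span a complex space of
dimension $p$, so that the Bogoliubov component needs no more inputs than it has
outputs. Then $b_0$ is complex-linear; that is, the component is passive.
\end{theorem}

\begin{proof}
The map $b_0$ depends only on $C$ and $H_2$. We may therefore take $\hh=\CC$, $S=I$ and
$L=H=H_1=0$. Both the hypothesis and the conclusion depend only on the inner products
$\langle b_0(f),b_0(g)\rangle$. By (\ref{eq:symp}) and polarization these are determined
by the norms, and hence by
$\lim_{\eps\to0}T_t^{\eps,(0,f,0)}(I)=e^{-t\|b_0(f)\|^2/2}I$.

Let $q$ be the support of $\rho$, and let $K_2=-iH_2-\frac12C^\dagger C$. Compressing the
equation $K_2\rho+\rho K_2^\dagger+\sum_iC_i\rho C_i^\dagger=0$ with $I-q$ gives
$(I-q)C_iq=0$. Multiplying it on the left by $I-q$ then gives $(I-q)K_2q=0$. So the fast
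system restricts to the range of $q$, and the restriction has the same vacuum output. We
may thus assume that $\rho$ is faithful, in which case $L^2(\rho)=\cB(\mathsf{f})$.

Write $b_0(f)=b_+(f)+b_-(f^\#)$ with $b_\pm$ complex-linear. The span in question is the
range of $(f,g)\mapsto b_+(f)+b_-(g)$, so this map has a kernel of dimension $p$. By
(\ref{eq:limit}), each entry of $b_+(f)+b_-(g)-f$ is a commutator and has zero trace.
Hence $f=0$ on the kernel. The kernel is therefore $\{0\}\times\CC^p$, and $b_-=0$.
\end{proof}

\section{Illustrative Example}\label{sec:ex}

A single two-level atom can produce either kind of static device. Let
$\sigma=(\sigma_x-i\sigma_y)/2$ be its lowering operator.

First take the loop in the example of \cite{VP}, with the cavity replaced by a slow qubit
and the squeezer by a resonantly driven fast atom. The qubit has lowering operator
$\tau=\tau_1+i\tau_2$, with $\tau_1,\tau_2$ Hermitian. One field couples in turn to
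$\sqrt{\gamma_1}\,\tau$, to the atom, and to $\sqrt{\gamma_2}\,\tau$. The fast generator
$\cL$ has coupling operator $\sigma$ and Hamiltonian $\Omega\sigma_y/2$, so that
\[
\cL\sigma_x=\Omega\sigma_z-\tfrac12\sigma_x,\qquad\cL\sigma_y=-\tfrac12\sigma_y,\qquad
\cL\sigma_z=-\Omega\sigma_x-\sigma_z-I .
\]
With $s=2\Omega^2$, the stationary Bloch vector is $(-2\Omega,0,-1)/(1+s)$. For
$\Omega\ne0$ the state is mixed, so the theorems of \cite{BS,BvHS} do not apply.

We cancel the coherent part of the fluorescence by taking $C=\sigma-\rho(\sigma)$, with
$H_2$ adjusted so that $\cL$ is unchanged. The series product \cite{GJ} gives
(\ref{eq:scale}) with $L=(\sqrt{\gamma_1}+\sqrt{\gamma_2})\tau$ and
$A=\sqrt{\gamma_2}\,\sy{\tau,C}$. This is case (i). Up to additive constants, the
operators $Y_f$ for $f=1$ and $f=i$ are $2i\sigma_y$ and
$2i(\sigma_x+\Omega\sigma_z)/(1+s)$. Theorem~\ref{th:explicit} gives
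\begin{gather*}
b_0(1)=I+2\sigma_z,\qquad b_0(i)=i\Big(I+\frac{2\sigma_z-4\Omega\sigma}{1+s}\Big),\\
\tilde L=\sqrt{\gamma_1}\,\tau\otimes I
+\sqrt{\gamma_2}\,\big(\tau_1\otimes b_0(1)+\tau_2\otimes b_0(i)\big).
\end{gather*}
The quadrature noise levels of the static component, relative to the vacuum, are
\[
\|b_0(1)\|^2=1+\frac{4s}{1+s},\qquad\|b_0(i)\|^2=1-\frac{4s(1-2s)}{(1+s)^3}.
\]
For $0<s<1/2$ the second is less than one, which is the known squeezing of resonance
fluorescence \cite{CWZ}. Their product is $1+4s^3(13+s)/(1+s)^4$. It exceeds one for
$s>0$, in agreement with Theorem~\ref{th:noise}.

Now take the atom alone, with $H=0$ and three channels,
\[
L^\eps=\begin{bmatrix}\eps^{-1}\sigma^\dagger\sigma&\sqrt\mu\,\sigma^\dagger&\eps^{-1/2}\sigma\end{bmatrix}^T,
\qquad\mu>0 .
\]
The first channel carries the input and the output, and there is no scattering. This
scaling is not of the form (\ref{eq:scale}). On diagonal observables, with the ground
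state listed first, (\ref{eq:gen0}) is the matrix
\[
\varphi I+\begin{bmatrix}-\mu&\mu\\ \eps^{-1}&-\eps^{-1}(1-\sy{1,f})\end{bmatrix},\qquad
\varphi=\alpha^\dagger\beta+\alpha^\dagger f-f^\dagger\beta-\tfrac12|f|^2 .
\]
Starting from the ground state, the system converges to one with memory $\CC$ and
generator
\[
\varphi+\mu\Big(\frac1{1-\sy{1,f}}-1\Big)
=\varphi+\int_0^\infty\big(e^{\sy{x,f}}-1\big)\mu e^{-x}\dif x .
\]
This is a counter with $\nu(\mathrm{d}x)=\mu e^{-x}\dif x$: each brief excitation of the
atom adds an impulse to the output. The characteristic function of the limit has no
entire extension in $\mathrm{Im}f$. A model without counters has a polynomial generator,
and hence an entire characteristic function. So no such model reproduces this limit,
whatever its finite-dimensional memory.

\section{Conclusion}\label{sec:conc}

Among continuous Markovian input-output systems with finite-dimensional memory, the limits
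of physically realizable finite-level systems are exactly the HP models followed by
classically switched Bogoliubov components and photon counters. In fixed dimension,
tightness of the outputs is enough to produce such a limit along a subsequence. For
finite-level systems with the scaling of \cite{VP} and centered outputs, the counters are
absent, so the appearance of a Bogoliubov component is not a consequence of linearity.
The convergence is for fixed test functions and does not control broadband quantities
such as the total output photon number. Limits with infinite-dimensional memory, and
feedback loops closed around the limiting devices, have not been treated.

\end{document}
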